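\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Prediction by Balanced Perturbation:\\ Minimax Regret with Optimal Movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a forecaster has to move in order to predict optimally. The actions form an
arbitrary finite metric space and the losses come from an arbitrary symmetric class. We
construct a perturbed-leader forecaster whose expected regret in $n$ rounds is at most four
times the minimax regret of the class, and whose expected movement is $O(\gamma_2\sqrt n)$,
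where $\gamma_2$ is Talagrand's functional of the metric. The movement bound does not depend
on the class, and for every metric there is a class for which it cannot be improved. In online
combinatorial optimization, a version of the forecaster runs in polynomial time given only a
linear optimization oracle. It attains the minimax order of regret while rarely switching, and
it is minimax optimal when movement is charged by Hamming or Euclidean distance.
\end{abstract}

\begin{IEEEkeywords}
Online learning, Movement costs, Follow the Perturbed Leader, Majorizing measures, Online
combinatorial optimization
\end{IEEEkeywords}

\section{Preliminaries}

This paper concerns online prediction with a finite set of actions $\I=\{1,\dots,N\}$, $N\ge2$;
see \cite{CBL06}. A {\sl forecaster} repeatedly picks an action and then learns the loss of
every action. The loss vectors belong to a known bounded set $\Lc\subset\R^N$, the {\sl loss
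class}. They are fixed before play begins, so the adversary is {\sl oblivious}. The forecaster
may randomize. Figure~\ref{fig:protocol} gives the protocol.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{5.7in}
{\bf Parameters:} actions $\I$, metric $\rho$ on $\I$, loss class $\Lc$, horizon $n$.\\
The adversary fixes $\ell_1,\dots,\ell_n\in\Lc$. {\bf In round $t=1,\dots,n$:}
\begin{enumerate}
\item The forecaster picks $I_t\in\I$ and, if $t>1$, travels the distance $\rho(I_{t-1},I_t)$.
\item It observes $\ell_t=(\ell_{1,t},\dots,\ell_{N,t})$ and incurs the loss $\ell_{I_t,t}$.
\end{enumerate}
\end{minipage}}
\caption{Prediction on a metric space.}\label{fig:protocol}
\end{figure}

The {\sl regret} and the {\sl movement} of the forecaster are
\[
R_n=\sum_{t=1}^n\ell_{I_t,t}-\min_{i}\sum_{t=1}^n\ell_{i,t},
\qquad
M_n=\sum_{t=2}^n\rho(I_{t-1},I_t).
\]
For the discrete metric, $M_n$ is the number of switches $C_n$. The {\sl minimax regret}
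$R_n^*=\inf\sup\E R_n$ is defined without regard to movement. Here the infimum is over all
forecasters and the supremum is over all sequences from $\Lc$. We call $\Lc$ {\sl symmetric} if
$\Lc=-\Lc$. Adding a constant to all coordinates of a loss vector changes nothing, so this
includes $[0,1]^N$. It also includes linear losses bounded in any norm, Lipschitz losses, and
binary classification with any finite set of classifiers. Throughout, $c$ and $C$ are positive
universal constants that may change from line to line.

For $\Lc=[0,1]^N$, small regret is compatible with few switches. Kalai and Vempala~\cite{KV05}
showed that Hannan's {\sl follow the perturbed leader} ({\sc fpl}) forecaster~\cite{Han57} keeps
both $\E R_n$ and $\E C_n$ of order $\sqrt{n\log N}$. Geulen, V\"ocking and
Winkler~\cite{GVW10} obtained the same with their Shrinking Dartboard, and Devroye, Lugosi and
Neu~\cite{DLN13} with random-walk perturbations. Altschuler and Talwar~\cite{AT18} added
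high-probability bounds and found the trade-off between the two quantities up to logarithmic
factors. Koren, Livni and Mansour~\cite{KLM17} studied general metrics under bandit feedback.

When the losses have structure, $R_n^*$ may be much smaller than what these forecasters
guarantee. The main example is online combinatorial optimization, where the actions are subsets
of size $m$ of a set of $d$ components. Its minimax regret is of order $m\sqrt{n\log(d/m)}$, by
the work of Koolen, Warmuth and Kivinen~\cite{KWK10} and Audibert, Bubeck and
Lugosi~\cite{ABL14}. Their forecasters control a fractional point, and for general action sets
they give no bound on the movement of the action played. Devroye, Lugosi and Neu~\cite{DLN13}
sought a forecaster that has small regret, rarely switches, and needs only an optimization
oracle. Theirs has regret about $m\sqrt{dn}$, and the sharpest general bound we know for
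{\sc fpl} is of order $m^{3/2}\sqrt{n\log d}$ \cite{NB13,CH15}. The lazy methods of Sherman and
Koren~\cite{SK21} for convex losses pay a polynomial factor in $d$.

It is therefore natural to ask how much movement suffices to keep the minimax regret,
{\sl whatever the loss class may be}. We show that the answer is of order $\gamma_2\sqrt n$, where
\[
\gamma_2=\gamma_2(\I,\rho)=\inf\max_{i}\sum_{j\ge0}2^{j/2}\diam A_j(i)
\]
is Talagrand's functional \cite{Tal14}. The infimum is over sequences of successively finer
partitions $\mathcal A_j$ of $\I$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and
$A_j(i)$ is the cell of $\mathcal A_j$ containing $i$. The general forecaster need not be
computationally efficient. An efficient version for combinatorial problems is given in
Section~\ref{sec:comb}.

Several ingredients come from earlier work. The probability of a switch was bounded through
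the expected maximum of the perturbations in \cite{DLN13}. The view of Gaussian {\sc fpl} as a
smoothing, and the bound on the trace of its Hessian, are due to Abernethy, Lee, Sinha and
Tewari~\cite{ALST14}. Our potential is built from the sequential Rademacher complexity of
Rakhlin, Sridharan and Tewari~\cite{RST15}, in the spirit of \cite{SST11,RSS12}. What we add is
a way to make a perturbed leader inherit the stability of an arbitrary potential, and an
inequality that turns this stability into small movement.

\section{The algorithm}

To treat both applications at once, represent action $i$ by a vector $v_i\in\R^d$, let
$\Lc\subset\R^d$, and let the loss of action $i$ be $v_i^\top\ell_t$. Figure~\ref{fig:protocol}
is the case where $d=N$ and the $v_i$ are the standard basis vectors. Write
$L_t=\ell_1+\dots+\ell_t$ and $L_0=0$. The forecaster has two parts.

The first part depends on the metric. A centered Gaussian vector $Z=(Z_1,\dots,Z_N)$
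{\sl dominates} $\rho$ if $\E(Z_i-Z_j)^2\ge\rho(i,j)^2$ for all $i,j$. Fix such a $Z$, a number
$w\ge\E\max_iZ_i$, and a scale $\sigma>0$. For $y\in\R^d$ put
\[
I(y)=\arg\min_i\,(v_i^\top y+\sigma Z_i),\qquad
p(y)=\E v_{I(y)},\qquad
\phi(y)=\E\min_i\,(v_i^\top y+\sigma Z_i).
\]
For each $y$ the minimizer is almost surely unique. By dominated convergence, the concave
function $\phi$ is continuously differentiable with $\nabla\phi=p$.

The second part depends on the loss class. For $r,\alpha>0$, an {\sl $(r,\alpha)$-potential} is a
concave function $f:\R^d\to\R$ such that, for all $u\in\R^d$ and $\ell\in\Lc$,
\begin{equation}\label{eq:pot}
f(u)\le\min_iv_i^\top u,\qquad f(0)\ge-r,\qquad f(u+\ell)+f(u-\ell)\ge2f(u)-\alpha.
\end{equation}
A decomposition $L=y+u$ is {\sl balanced} if $p(y)$ is a supergradient of $f$ at $u$, that is,
if $f(u')\le f(u)+p(y)^\top(u'-u)$ for all $u'$. We check below that balanced decompositions exist for
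each potential we use.

\begin{algorithm}
{\bf Initialization:} set $\sigma=r/w$ and draw $Z$ once.\\
{\bf In round $t=1,\dots,n$:}
\begin{enumerate}
\item Without looking at $Z$, find a balanced decomposition $L_{t-1}=y_t+u_t$.
\item Play $I_t=\arg\min_i\,(v_i^\top y_t+\sigma Z_i)$.
\item Observe $\ell_t$.
\end{enumerate}
\caption{Prediction by balanced perturbation.}\label{alg}
\end{algorithm}

Ordinary {\sc fpl} takes $y_t=L_{t-1}$. Its perturbation must then be large enough to stabilize
the expected action against the losses, and large perturbations cost regret. In
Algorithm~\ref{alg}, the potential does this job. If a new loss would change $p(y_t)$ sharply,
balance forces most of that loss into $u_t$, where the perturbed leader does not see it. The
perturbation only has to turn a slowly changing mean into a slowly moving action.

\section{Performance bounds}

Our main result is the following.

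\begin{theorem}\label{th:main}
Let $\Lc\subset\R^N$ be symmetric, let $Z$ dominate $\rho$, and let $w=\E\max_iZ_i$. For every
integer $k\ge n$ there is a forecaster such that, for all loss sequences from $\Lc$,
\[
\E R_n\le4R_k^*\qquad\text{and}\qquad \E M_n\le\frac{2wn}{\sqrt k}.
\]
One can always choose $Z$ with $w\le C\gamma_2$. In particular, taking $k=n$,
\[
\E R_n\le4R_n^*\qquad\text{and}\qquad\E M_n\le C\gamma_2\sqrt n.
\]
\end{theorem}

For the discrete metric, take independent $Z_i$ of variance $1/2$. Then $w\le\sqrt{\log N}$, so
regret $4R_n^*$ is attainable with $\E C_n\le2\sqrt{n\log N}$ for every symmetric class. For a
subset of Euclidean space, $w$ may be taken to be its Gaussian width. If $\Lc$ is not symmetric,
the theorem applies to $\Lc\cup(-\Lc)$.

The movement bound is optimal on every metric space, as is the trade-off obtained by varying $k$.

\begin{theorem}\label{th:converse}
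Let $\rho$ be any metric on $\I$. Let $\Lc$ be the class of $1$-Lipschitz functions on
$(\I,\rho)$ that vanish at action $1$. For every $A\ge1$ and all sufficiently large $n$, every
forecaster with $\sup\E R_n\le AR_n^*$ satisfies
\[
\sup\E M_n\ge\frac{c\gamma_2\sqrt n}{A}.
\]
\end{theorem}

Since Algorithm~\ref{alg} draws its perturbation only once, its regret need not be concentrated.
Two copies of it are enough to repair this. The proof is in the appendix.

\begin{theorem}\label{th:tails}
Suppose Algorithm~\ref{alg} guarantees $\E R_n\le\bar R$ and $\E M_n\le\bar M$. Suppose the losses
of two actions in one round differ by at most $b>0$, and let $\Delta=\diam\I$. For every
$\delta\in(0,1)$ there is a forecaster, running two copies of Algorithm~\ref{alg}, such that
with probability at least $1-\delta$,
\[
R_n\le\bar R+12b\sqrt{n\log(3/\delta)}\qquad\text{and}\qquad
M_n\le4\bar M+10\Delta\sqrt{n\log(3/\delta)}.
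\]
\end{theorem}

We first analyze Algorithm~\ref{alg} for a given potential and perturbation. We then construct
both, and finally prove the converse.

\subsection{Regret and movement}

The key lemma bounds the movement of the perturbed leader in terms of the change in its mean.

\begin{lemma}\label{lem:move}
For all $y,y'\in\R^d$,
\[
\E\rho\bigl(I(y),I(y')\bigr)\le\sqrt{\frac w\sigma\,\bigl(p(y)-p(y')\bigr)^\top(y'-y)}.
\]
\end{lemma}

\begin{IEEEproof}
Write $Z_i=z_i^\top G$ with $G$ a standard Gaussian vector, so that
$\|z_i-z_j\|_2\ge\rho(i,j)$. Put $h_i=v_i^\top(y'-y)$. For $\beta>0$ and $s\in[0,1]$, let $\pi(s)$
be the random distribution on $\I$ with
\[
\pi_i(s)\propto\exp\bigl(-\beta(v_i^\top y+sh_i+\sigma z_i^\top G)\bigr).
\]
Let $\bar z(s)$ and $\bar h(s)$ be the means of $z_i$ and $h_i$ under $\pi(s)$. Put
$\Var_s(z)=\sum_i\pi_i(s)\|z_i-\bar z(s)\|_2^2$, and define $\Var_s(h)$ likewise.
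Differentiation gives
\[
\bar h'(s)=-\beta\Var_s(h),\qquad
\bar z'(s)=-\beta\sum_i\pi_i(s)\bigl(h_i-\bar h(s)\bigr)\bigl(z_i-\bar z(s)\bigr).
\]
Hence $\|\bar z'(s)\|_2\le\beta\sqrt{\Var_s(z)\Var_s(h)}$. The divergence of $\bar z(s)$ as a
function of $G$ is $-\beta\sigma\Var_s(z)$. Gaussian integration by parts therefore gives
\[
\beta\sigma\,\E\Var_s(z)=-\E\,G^\top\bar z(s)\le\E\max_i(-Z_i)\le w.
\]
By the Cauchy--Schwarz inequality,
\[
\E\|\bar z(1)-\bar z(0)\|_2
\le\Bigl(\int_0^1\!\beta\,\E\Var_s(z)\,ds\Bigr)^{1/2}
\Bigl(\int_0^1\!\beta\,\E\Var_s(h)\,ds\Bigr)^{1/2}
\le\sqrt{\frac w\sigma\,\E\bigl[\bar h(0)-\bar h(1)\bigr]}.
\]
As $\beta\to\infty$, the distributions $\pi(0)$ and $\pi(1)$ converge almost surely to the point
masses at $I(y)$ and $I(y')$. By bounded convergence, the left side tends to
$\E\|z_{I(y')}-z_{I(y)}\|_2$ and the expectation on the right tends to
$(p(y)-p(y'))^\top(y'-y)$.
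\end{IEEEproof}

The right side involves no norm of $y'-y$. This is why the metric and the loss class can be
unrelated.

\begin{lemma}\label{lem:alg}
Let $f$ be an $(r,\alpha)$-potential for which every $L$ has a balanced decomposition. Then
Algorithm~\ref{alg} satisfies
\[
\E R_n\le2r+\alpha n\qquad\text{and}\qquad\E M_n\le nw\sqrt{2\alpha/r}.
\]
\end{lemma}

\begin{IEEEproof}
For $t=1,\dots,n+1$ let $L_{t-1}=y_t+u_t$ be balanced, and put $p_t=p(y_t)$ and
$\Phi_t=\phi(y_t)+f(u_t)$. The vector $p_t$ is a supergradient of $\phi$ at $y_t$ and of $f$ at
$u_t$. Adding the two supergradient inequalities gives
\begin{equation}\label{eq:max}
\Phi_t\ge\phi(y)+f(u)\qquad\text{whenever }y+u=L_{t-1}.
\end{equation}
If $p$ is a supergradient of $f$ at $u$ and $\ell\in\Lc$, then \eqref{eq:pot} gives
\[
f(u\pm\ell)\ge2f(u)-f(u\mp\ell)-\alpha\ge f(u)\pm p^\top\ell-\alpha.
\]
Apply \eqref{eq:max} at time $t+1$ to the pair $(y_t,u_t+\ell_t)$, and at time $t$ to the pair
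$(y_{t+1},u_{t+1}-\ell_t)$. We obtain
\begin{equation}\label{eq:two}
\Phi_{t+1}\ge\Phi_t+p_t^\top\ell_t-\alpha,\qquad
\Phi_t\ge\Phi_{t+1}-p_{t+1}^\top\ell_t-\alpha.
\end{equation}

The expected loss in round $t$ is $p_t^\top\ell_t$. By the first inequality, the expected total
loss is at most $\Phi_{n+1}-\Phi_1+\alpha n$. For every $i$ we have $\phi(y)\le v_i^\top y$ and
$f(u)\le v_i^\top u$, so $\Phi_{n+1}\le v_i^\top L_n$. By \eqref{eq:max},
$\Phi_1\ge\phi(0)+f(0)\ge-\sigma w-r=-2r$. This proves the regret bound.

Adding the inequalities in \eqref{eq:two} gives $(p_t-p_{t+1})^\top\ell_t\le2\alpha$. Concavity of
$f$ gives $(p_t-p_{t+1})^\top(u_{t+1}-u_t)\ge0$. Since $y_{t+1}-y_t=\ell_t-(u_{t+1}-u_t)$,
\[
(p_t-p_{t+1})^\top(y_{t+1}-y_t)\le2\alpha.
\]
By Lemma~\ref{lem:move}, $\E\rho(I_t,I_{t+1})\le\sqrt{2\alpha w/\sigma}=w\sqrt{2\alpha/r}$.
\end{IEEEproof}

\subsection{Choosing the potential and the perturbation}

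We return to the case where the $v_i$ are the basis vectors of $\R^N$. Let $\eps_1,\eps_2,\dots$ be
independent uniform signs. A sequence $\ell_t\in\Lc$ is {\sl predictable} if $\ell_t$ is a function
of $\eps_1,\dots,\eps_{t-1}$. The sequential Rademacher complexity is
\[
r_k=\sup\E\max_i\sum_{t=1}^k\eps_t\ell_{i,t},
\]
with the supremum over predictable sequences. It is nondecreasing in $k$ by Jensen's inequality.
If $\Lc$ is symmetric, the adversary may draw the signs in advance and use the losses
$-\eps_t\ell_t$. Every forecaster then has expected loss zero, and so
\begin{equation}\label{eq:rad}
r_k\le R_k^*.
\end{equation}

\begin{lemma}\label{lem:pot}
If $r_k>0$, there is an $(r_k,2r_k/k)$-potential for which every $L$ has a balanced decomposition.
\end{lemma}

\begin{IEEEproof}
With the infimum over predictable sequences, define
\[
f_j(u)=\inf\E\min_i\Bigl(u_i-\sum_{t=1}^j\eps_t\ell_{i,t}\Bigr),
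\qquad f=\frac1k\sum_{j=0}^{k-1}f_j.
\]
Each $f_j$ is concave, being an infimum of concave functions, and
$\min_iu_i-r_j\le f_j(u)\le\min_iu_i$. This gives the first two conditions of \eqref{eq:pot}.
Taking $\ell_1=\ell$ and conditioning on $\eps_1$ shows that
$2f_{j+1}(u)\le f_j(u+\ell)+f_j(u-\ell)$. Averaging over $j$,
\[
f(u+\ell)+f(u-\ell)\ge2f(u)-\frac2k\bigl(f_0(u)-f_k(u)\bigr)\ge2f(u)-\frac{2r_k}k.
\]

Now fix $L$. The continuous function $y\mapsto\phi(y)+f(L-y)$ does not change when a constant is
added to all coordinates of $y$. It is at most $\max_iL_i-(\max_iy_i-\min_iy_i)$. Hence it has a
maximizer $y$. Put $u=L-y$. For any $h$ and $s\in(0,1]$, concavity and maximality give
\[
f(u+h)-f(u)\le\frac{f(u+sh)-f(u)}s\le\frac{\phi(y)-\phi(y-sh)}s.
\]
The right side tends to $p(y)^\top h$ as $s\to0$, so the decomposition is balanced.
\end{IEEEproof}

The perturbation comes from the usual Gaussian process on a tree of partitions.

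\begin{lemma}\label{lem:dom}
Every metric $\rho$ on $\I$ is dominated by some $Z$ with $\E\max_iZ_i\le C\gamma_2$.
\end{lemma}

\begin{IEEEproof}
Take partitions whose value in the definition of $\gamma_2$ is at most $2\gamma_2$. As $\I$ is
finite, their cells are eventually singletons. With independent standard normal variables
$g_{j,A}$, $A\in\mathcal A_j$, put
\[
Z_i=\sum_{j\ge1}g_{j,A_j(i)}\diam A_{j-1}(i).
\]
If $i$ and $i'$ are first separated at level $j$, then
$\E(Z_i-Z_{i'})^2\ge2(\diam A_{j-1}(i))^2\ge\rho(i,i')^2$. Moreover,
$\max_iZ_i\le2\gamma_2g^*$, where $g^*=\sup_{j,A}2^{-(j-1)/2}|g_{j,A}|$. For $s\ge3$,
\[
\PP[g^*>s]\le\sum_{j\ge1}2\cdot2^{2^j}e^{-2^js^2/4}\le\sum_{j\ge1}2e^{-2^js^2/8},
\]
so $\E g^*\le C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
If $r_k=0$, then $r_1=0$, every loss vector is constant, and any fixed action has zero regret.
Otherwise, Lemmas~\ref{lem:alg} and~\ref{lem:pot} give
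\begin{equation}\label{eq:four}
\E R_n\le2r_k+\frac{2nr_k}k\le4r_k\qquad\text{and}\qquad\E M_n\le\frac{2wn}{\sqrt k}.
\end{equation}
Now apply \eqref{eq:rad} and Lemma~\ref{lem:dom}.
\end{IEEEproof}

\subsection{Bounding the movement from below}

We begin with a standard blocking argument; compare \cite{AT18}.

\begin{lemma}\label{lem:block}
Let $\Lc$ be a symmetric class of $\Lambda$-Lipschitz functions that contains $0$. For every
forecaster and every integer $1\le B\le n$,
\[
\sup\bigl(\E R_n+(B-1)\Lambda\,\E M_n\bigr)\ge B\,r_{\lfloor n/B\rfloor}.
\]
\end{lemma}

\begin{IEEEproof}
Take a predictable sequence of length $\lfloor n/B\rfloor$. Use the loss $-\eps_s\ell_s$ throughout
the $s$th block of $B$ rounds, and the loss $0$ in any remaining rounds. Let $J$ be the first
action played in block $s$. The pair $(J,\ell_s)$ is independent of $\eps_s$, so staying at $J$
has expected loss zero. In each of the other $B-1$ rounds, the forecaster improves on $J$ by at
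most $\Lambda$ times its movement within the block. Its expected total loss is thus at least
$-(B-1)\Lambda\E M_n$. The best action has loss $-B\max_i\sum_s\eps_s\ell_{i,s}$. Take expectations
and then the supremum over predictable sequences.
\end{IEEEproof}

We need three results of Talagrand, valid for every finite metric space.
\begin{enumerate}
\item[(T1)] If $X$ is centered and $\PP[|X_i-X_j|>s]\le2e^{-s^2/(2\rho(i,j)^2)}$ for all $i\ne j$
and $s>0$, then $\E\max_iX_i\le C\gamma_2$ \cite{Tal14}.
\item[(T2)] If a centered Gaussian vector $Z$ dominates $\rho$, then $\E\max_iZ_i\ge c\gamma_2$
\cite{Tal87,Tal14}.
\item[(T3)] There are a subset $T\subset\I$ and an ultrametric $\tau$ on $T$ such that
$\tau\le\rho\le C\tau$ on $T$ and $\gamma_2(T,\rho)\ge c\gamma_2(\I,\rho)$. This is from
\cite{Tal87}; see Mendel and Naor~\cite{MN13a,MN13b} for this formulation.
\end{enumerate}

\begin{lemma}\label{lem:lip}
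For the class of Theorem~\ref{th:converse}, $r_k\le C\gamma_2\sqrt k$ for all $k$, and
$r_k\ge c\gamma_2\sqrt k$ for all sufficiently large $k$.
\end{lemma}

\begin{IEEEproof}
By the Hoeffding--Azuma inequality, $X_i=k^{-1/2}\sum_{t\le k}\eps_t\ell_{i,t}$ satisfies the
hypothesis of (T1). This gives the upper bound.

For the lower bound take $T$ and $\tau$ from (T3). For each integer $j$, the relation
$\tau(i,i')<2^j$ is an equivalence relation on $T$. Let $B_j(i)$ be the class of $i$. With
independent uniform signs $\eps_{j,B}$, put
\[
X_i=\sum_{j:\,2^j\le\diam(T,\tau)}2^{j-2}\,\eps_{j,B_j(i)},\qquad i\in T.
\]
Two points lie in different classes at level $j$ exactly when $2^j\le\tau(i,i')$. Summing over
these levels, and then keeping only the largest one, gives
\[
|X_i-X_{i'}|\le\tau(i,i')\le\rho(i,i'),\qquad
\E(X_i-X_{i'})^2\ge\frac{\tau(i,i')^2}{32}\ge c\rho(i,i')^2.
\]
The function $i\mapsto\min_{i'\in T}(X_{i'}+\rho(i,i'))$ is a $1$-Lipschitz extension of $X$ to
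$\I$. It lies in $\Lc$ after a constant is subtracted, and such constants do not affect the
expectation defining $r_k$. Thus, for independent copies $X^{(t)}$ of $X$,
\[
\frac{r_k}{\sqrt k}\ge\E\max_{i\in T}\frac1{\sqrt k}\sum_{t=1}^k\eps_tX_i^{(t)}.
\]
The normalized sums have bounded second moments. By the central limit theorem, the right side
tends to $\E\max_{i\in T}Z_i$, where $Z$ is centered Gaussian with the covariance of $X$. By (T2)
and (T3), this limit is at least $c\gamma_2(\I,\rho)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:converse}]
By \eqref{eq:four} and Lemma~\ref{lem:lip}, there are universal constants $C_1,c_1$ with
$R_n^*\le4r_n\le C_1\gamma_2\sqrt n$, and $r_k\ge c_1\gamma_2\sqrt k$ for large $k$. Put
$B=\lceil8(AC_1/c_1)^2\rceil$. For large $n$, Lemma~\ref{lem:block} gives
\[
AC_1\gamma_2\sqrt n+(B-1)\sup\E M_n\ge c_1\gamma_2\sqrt{nB/2}\ge2AC_1\gamma_2\sqrt n.
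\]
Hence $\sup\E M_n\ge c_1^2\gamma_2\sqrt n/(8AC_1)$.
\end{IEEEproof}

\section{Online combinatorial optimization}\label{sec:comb}

Let the actions form a set $\Sw\subset\{0,1\}^d$ whose vectors have at most $m$ ones, where
$1\le m\le d$. Paths, trees, matchings and cuts of a graph are examples. The forecaster plays
$V_t\in\Sw$ and incurs the loss $V_t^\top\ell_t$, where $\|\ell_t\|_\infty\le1$. As in
\cite{DLN13}, it accesses $\Sw$ only through an {\sl oracle} that returns
$\arg\min_{v\in\Sw}v^\top y$ for any $y\in\R^d$. We write
\[
\lambda=\log(ed/m),\qquad M_n^{(q)}=\sum_{t=2}^n\|V_t-V_{t-1}\|_q.
\]
Thus $M_n^{(1)}$ counts the components that are changed, and $M_n^{(\infty)}=C_n$.

Here Algorithm~\ref{alg} takes a concrete form. Fix $\eta>0$, put $\sigma=\sqrt{\lambda/2}/\eta$,
and draw a standard Gaussian vector $G\in\R^d$. The forecaster plays
\begin{equation}\label{eq:toll}
V_t=\arg\min_{v\in\Sw}v^\top(L_{t-1}+\xi_t+\sigma G),
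\qquad\text{where}\qquad
\xi_{j,t}=\frac1\eta\log\Bigl(1+\frac dm\,\E V_{j,t}\Bigr).
\end{equation}
Each component is charged a toll that grows with its probability of being used. The tolls are
defined by a fixed-point equation, which can be solved with the oracle.

\begin{theorem}\label{th:comb}
For every $\Sw$ and $\eta>0$, equation \eqref{eq:toll} has a solution, and the resulting forecaster
satisfies
\[
\E R_n\le\frac{2m\lambda}\eta+2m\eta n\qquad\text{and}\qquad
\E C_n\le\E M_n^{(2)}\le3m\eta n.
\]
In particular, $\eta=\sqrt{\lambda/n}$ gives $\E R_n\le4m\sqrt{n\lambda}$ and
$\E M_n^{(2)}\le3m\sqrt{n\lambda}$.

With $Q+1$ oracle calls and $O(dQ)$ further real operations and Gaussian samples per round, one can
play actions $\widehat V_t\in\Sw$ such that $\E\|\widehat V_t-V_t\|_2\le2\sqrt{d^3/Q}$ for all $t$.
\end{theorem}

Taking $Q=4d^3n$ adds at most $\sqrt{2mn}$ to the expected regret and $2\sqrt n$ to the expected
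movement. In general, the two forecasters agree in every round with probability at least
$1-2n\sqrt{d^3/Q}$. So any polynomially small error is attainable in polynomial time, and
Theorem~\ref{th:tails} can be implemented as well.

Suppose now that movement has a price $\kappa\ge0$, so that the objective is
$R_n+\kappa M_n^{(q)}$. Put $\kappa_q=\kappa m^{1/q-1/2}$. For $1\le q\le2$ we have
$M_n^{(q)}\le(2m)^{1/q-1/2}M_n^{(2)}$. The choice $\eta=\sqrt{\lambda/((1+\kappa_q)n)}$ then gives
\[
\E R_n+\kappa\,\E M_n^{(q)}\le Cm\sqrt{(1+\kappa_q)n\lambda}.
\]
No forecaster does better on all action sets, even with unlimited computation. This does not
follow from Theorem~\ref{th:converse}, whose losses need not be linear.

\begin{theorem}\label{th:comblower}
For all $m\ge1$ and $d\ge2m$ there is a set $\Sw\subset\{0,1\}^d$ of vectors with exactly $m$ ones
that has the following property. For all $q\in[1,\infty]$, $\kappa\ge0$ and
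$n\ge C(1+\kappa_q)m\lambda$, and every forecaster, some loss sequence in $[0,1]^d$ gives
\[
\E R_n+\kappa\,\E M_n^{(q)}\ge cm\sqrt{(1+\kappa_q)n\lambda}.
\]
\end{theorem}

For example, if each changed component costs one unit, the minimax value is of order
$m^{5/4}\sqrt{n\log(ed/m)}$, and it is attained in polynomial time. The bounds for {\sc fpl} and
Shrinking Dartboard give $m^{3/2}$ in place of $m^{5/4}$.

\noindent{\bf Remark.}
Two computational questions remain. Our forecaster calls the oracle many times per round, whereas
that of \cite{DLN13} calls it once. Also, for the plain number of switches,
Theorems~\ref{th:main} and~\ref{th:comblower} show that order $\sqrt{mn\lambda}$ is sufficient for regret
$O(m\sqrt{n\lambda})$, and necessary on some action sets. Our efficient bound is larger by a factor $\sqrt m$, and
we do not know whether this factor can be removed in polynomial time.

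We prove Theorem~\ref{th:comb} here and Theorem~\ref{th:comblower} in the appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{th:comb}]
The perturbation $Z_v=v^\top G$ dominates the Euclidean metric. Since $|\Sw|\le(ed/m)^m$, we have
$\E\max_vZ_v\le\sqrt{2m\log|\Sw|}\le m\sqrt{2\lambda}$. We take $w=m\sqrt{2\lambda}$.

{\sl The potential.} Put $a=m/d$ and $\K=\{x\in[0,1]^d:\sum_jx_j\le m\}$. We use the shifted
entropy, as in \cite{BCNS12}:
\[
F(x)=\frac1\eta\sum_{j=1}^d\Bigl((x_j+a)\log\bigl(1+\tfrac{x_j}a\bigr)-x_j\Bigr),
\qquad
f(u)=\min_{x\in\K}\bigl(u^\top x+F(x)\bigr)-\frac{m\lambda}\eta.
\]
We have $F(0)=0$ and $\partial_jF(x)=\eta^{-1}\log(1+x_j/a)\in[0,\lambda/\eta]$ on $\K$. Hence
$0\le F\le m\lambda/\eta$ on $\K$. As $\Sw\subset\K$, the concave function $f$ satisfies the first two
conditions of \eqref{eq:pot} with $r=m\lambda/\eta$.

Since $\sum_j(x_j+a)\le2m$ on $\K$, the Cauchy--Schwarz inequality gives
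\[
h^\top\nabla^2F(x)h=\frac1\eta\sum_j\frac{h_j^2}{x_j+a}\ge\frac{\|h\|_1^2}{2m\eta}.
\]
If $x$ attains the minimum in $f(u)$, it follows that
\[
f(u\pm\ell)\ge f(u)\pm\ell^\top x+\min_{s\ge0}\Bigl(\frac{s^2}{4m\eta}-s\Bigr)
=f(u)\pm\ell^\top x-m\eta.
\]
So the third condition holds with $\alpha=2m\eta$. Note also that $\sigma=r/w$.

{\sl Balance.} The map $x\mapsto p(L_{t-1}+\nabla F(x))$ is continuous from $\K$ to $\K$. By
Brouwer's theorem it has a fixed point $x_t$, and $\xi_t=\nabla F(x_t)$ solves \eqref{eq:toll}. The
point $x_t$ minimizes $F(x)-\xi_t^\top x$ over $\K$, so it is a supergradient of $f$ at $-\xi_t$.
Thus $y_t=L_{t-1}+\xi_t$ and $u_t=-\xi_t$ form a balanced decomposition. Lemma~\ref{lem:alg} gives
both bounds, because $w\sqrt{2\alpha/r}=2\sqrt2\,m\eta$.

{\sl Computation.} We use projected stochastic approximation \cite{NJLS09}. Fix $t$. The vector
$\xi_t$ lies in the box $\Xi=[0,\eta^{-1}\log(1+1/a)]^d$. On $\Xi$ define
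$g_j(\xi)=a(e^{\eta\xi_j}-1)\in[0,1]$, so that $g(\xi_t)=p(L_{t-1}+\xi_t)$. Each $g_j$ has derivative
at least $\mu=a\eta$, and $p$ is the gradient of a concave function. Therefore
\begin{equation}\label{eq:mono}
(\xi-\xi_t)^\top\bigl(g(\xi)-p(L_{t-1}+\xi)\bigr)\ge\mu\|\xi-\xi_t\|_2^2\qquad(\xi\in\Xi).
\end{equation}
Start from $\xi^{(1)}=0$. For $s=1,\dots,Q$, draw a fresh standard Gaussian vector $G_s$, and let
$W_s$ be the oracle's answer for $L_{t-1}+\xi^{(s)}+\sigma G_s$. Let $\xi^{(s+1)}$ be the Euclidean
projection onto $\Xi$ of
\[
\xi^{(s)}-\frac1{\mu s}\bigl(g(\xi^{(s)})-W_s\bigr).
\]
The conditional mean of $W_s$ is $p(L_{t-1}+\xi^{(s)})$, and $\|g(\xi^{(s)})-W_s\|_2^2\le d$. By
\eqref{eq:mono}, the errors $e_s=\E\|\xi^{(s)}-\xi_t\|_2^2$ satisfy
\[
e_{s+1}\le\Bigl(1-\frac2s\Bigr)e_s+\frac d{\mu^2s^2}.
\]
Induction gives $e_{s+1}\le d/(\mu^2s)$ for all $s\ge1$.

Let $\widehat V_t$ be the oracle's answer for $L_{t-1}+\xi^{(Q+1)}+\sigma G$. Let $D$ be the
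conditional expectation of $\|\widehat V_t-V_t\|_2$ given $\xi^{(Q+1)}$, which is independent of $G$.
The conditional means of $\widehat V_t$ and $V_t$ differ by at most $D$ in norm, so
Lemma~\ref{lem:move} gives $D^2\le(w/\sigma)D\,\|\xi^{(Q+1)}-\xi_t\|_2$. As $w/\sigma=2m\eta$,
\[
\E\|\widehat V_t-V_t\|_2\le2m\eta\sqrt{e_{Q+1}}\le2\sqrt{d^3/Q}.
\]
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{CBL06} N.~Cesa-Bianchi and G.~Lugosi, {\em Prediction, Learning, and Games}. Cambridge
University Press, 2006.
\bibitem{KV05} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,''
{\em J. Comput. Syst. Sci.}, vol.~71, 2005.
\bibitem{Han57} J.~Hannan, ``Approximation to Bayes risk in repeated play,'' {\em Contributions to
the Theory of Games}, vol.~3, 1957.
\bibitem{GVW10} S.~Geulen, B.~V\"ocking, and M.~Winkler, ``Regret minimization for online buffering
problems using the weighted majority algorithm,'' in {\em COLT}, 2010.
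\bibitem{DLN13} L.~Devroye, G.~Lugosi, and G.~Neu, ``Prediction by random-walk perturbation,'' in
{\em COLT}, 2013. arXiv:1302.5797.
\bibitem{AT18} J.~Altschuler and K.~Talwar, ``Online learning over a finite action set with limited
switching,'' in {\em COLT}, 2018. arXiv:1803.01548.
\bibitem{KLM17} T.~Koren, R.~Livni, and Y.~Mansour, ``Multi-armed bandits with metric movement
costs,'' in {\em NIPS}, 2017.
\bibitem{KWK10} W.~Koolen, M.~Warmuth, and J.~Kivinen, ``Hedging structured concepts,'' in
{\em COLT}, 2010.
\bibitem{ABL14} J.-Y.~Audibert, S.~Bubeck, and G.~Lugosi, ``Regret in online combinatorial
optimization,'' {\em Math. Oper. Res.}, vol.~39, 2014.
\bibitem{NB13} G.~Neu and G.~Bart\'ok, ``An efficient algorithm for learning with semi-bandit
feedback,'' in {\em ALT}, 2013.
\bibitem{CH15} A.~Cohen and T.~Hazan, ``Following the perturbed leader for online structured
learning,'' in {\em ICML}, 2015.
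\bibitem{SK21} U.~Sherman and T.~Koren, ``Lazy OCO: Online convex optimization on a switching
budget,'' in {\em COLT}, 2021.
\bibitem{Tal14} M.~Talagrand, {\em Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{ALST14} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari, ``Online linear optimization via
smoothing,'' in {\em COLT}, 2014.
\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari, ``Online learning via sequential
complexities,'' {\em J. Mach. Learn. Res.}, vol.~16, 2015.
\bibitem{SST11} N.~Srebro, K.~Sridharan, and A.~Tewari, ``On the universality of online mirror
descent,'' in {\em NIPS}, 2011.
\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Relax and randomize: From value to
algorithms,'' in {\em NIPS}, 2012.
\bibitem{Tal87} M.~Talagrand, ``Regularity of Gaussian processes,'' {\em Acta Math.}, vol.~159, 1987.
\bibitem{MN13a} M.~Mendel and A.~Naor, ``Ultrametric subsets with large Hausdorff dimension,''
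{\em Invent. Math.}, vol.~192, 2013.
\bibitem{MN13b} M.~Mendel and A.~Naor, ``Ultrametric skeletons,'' {\em Proc. Natl. Acad. Sci. USA},
vol.~110, 2013.
\bibitem{BCNS12} N.~Buchbinder, S.~Chen, J.~Naor, and O.~Shamir, ``Unified algorithms for online
learning and competitive analysis,'' in {\em COLT}, 2012.
\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic
approximation approach to stochastic programming,'' {\em SIAM J. Optim.}, vol.~19, 2009.
\bibitem{Spe85} J.~Spencer, ``Six standard deviations suffice,'' {\em Trans. Amer. Math. Soc.},
vol.~289, 1985.
\bibitem{LSV86} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and
matrices,'' {\em European J. Combin.}, vol.~7, 1986.
\bibitem{Kas77} B.~S.~Kashin, ``Diameters of some finite-dimensional sets and classes of smooth
functions,'' {\em Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~41, 1977.
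\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{th:tails}]
We refresh the perturbations from time to time, as do Altschuler and Talwar~\cite{AT18}. Between
refreshments we choose between two copies by the two-expert rule of \cite{KV05}. This choice
creates a negative drift that pays for the variance.

Put $s=\log(3/\delta)>1$. If $s>n$, any forecaster has $R_n\le bn$ and $M_n\le\Delta n$, and both
claims hold since $\bar R\ge-bn$. So assume $s\le n$. Divide time into $J=\lceil n/B\rceil$ blocks
of length at most $B=\lceil\sqrt{n/s}\,\rceil$. Both $J$ and $Bs$ are at most $2\sqrt{ns}$. Put
$\Gamma=bB$.

For each block draw two new independent perturbations, and an independent $U$ uniform on
$[-\Gamma,\Gamma]$. Keep the deterministic vectors $y_t$ of Algorithm~\ref{alg}, and let $I_t$ and
$I_t'$ be the two resulting actions. Let $D_t$ be the loss of the first copy minus that of the
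second, summed from the start of the block through round $t$; it starts at zero. Put $\chi_t=1$ if
$D_{t-1}\le U$, and $\chi_t=-1$ otherwise. Play $I_t$ if $\chi_t=1$, and $I_t'$ otherwise. Different
blocks are independent.

Fix a block. Let $H$ be the number of its rounds with $\chi_{t+1}\ne\chi_t$, where at the last round
$\chi_{t+1}$ is computed from this block's $U$. Since $|D_t-D_{t-1}|\le b$, each such crossing has
probability at most $b/(2\Gamma)$. Hence $\E H\le1/2$ and $H\le B$. Moreover,
\[
\chi_t(D_t-D_{t-1})\le|D_{t-1}-U|-|D_t-U|+2b\,\mathbb I\{\chi_{t+1}\ne\chi_t\}.
\]
Our loss in round $t$ is the average loss of the two copies plus $\chi_t(D_t-D_{t-1})/2$. Let $Y$
and $Y'$ be the losses of the copies in the block, minus their common expectation. Summing the
last display, our loss in the block exceeds that expectation by at most $X+bH$, where
\[
X=\frac{Y+Y'}2+\frac{|U|-|Y-Y'-U|}2.
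\]
For $|x|\le\Gamma$ we have $\E|x-U|=(\Gamma^2+x^2)/(2\Gamma)$. As $|Y-Y'|\le\Gamma$, it follows that
$\E X=-\E Y^2/(2\Gamma)$. Also $|X|\le\max(|Y|,|Y'|)\le\Gamma$, so $\E X^2\le2\E Y^2$. Using
$e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^{X/(4\Gamma)}\le1-\frac{\E Y^2}{8\Gamma^2}+\frac{2\E Y^2}{16\Gamma^2}=1.
\]
Thus the sum of the variables $X$ over all blocks is at most $4bBs$, except with probability
$e^{-s}$.

A sum $S$ of independent variables with values in $[0,\theta]$ satisfies
$\PP[S>2\E S+\theta s]\le e^{-s}$, because $e^x\le1+2x$ on $[0,1]$. We apply this twice. Except with
probability $2e^{-s}$, the total number of crossings is at most $J+Bs$, and the total movement of
both copies within blocks is at most $4\bar M+2\Delta Bs$. Each crossing and each block boundary
adds at most $\Delta$ to our movement. Therefore, with probability at least $1-\delta$,
\[
R_n\le\bar R+b(J+5Bs),\qquad M_n\le4\bar M+\Delta(2J+3Bs).
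\]
The theorem follows from the bounds on $J$ and $Bs$.
\end{IEEEproof}

Theorem~\ref{th:comblower} rests on a set of well-separated actions that store about $m\lambda$
bits, each of which can be read by a linear loss of range about $\sqrt m$. We use Spencer's
theorem in its rounding form \cite{Spe85,LSV86}: there is a universal $C_0$ such that for
$s\le m'$, every $H\in[-1,1]^{s\times m'}$ and every $x\in[-1,1]^{m'}$, some $z\in\{\pm1\}^{m'}$
satisfies $\|H(z-x)\|_\infty\le C_0\sqrt{m'}$.

\begin{lemma}\label{lem:set}
Let $d\ge2m$. There are an integer $K\in[cm\lambda,Cm\lambda]$, vectors $h_1,\dots,h_K\in[-1,1]^d$,
and vectors $v_\theta\in\{0,1\}^d$, $\theta\in\{\pm1\}^K$, each with exactly $m$ ones, such that for
all $j$ and all $\theta\ne\theta'$,
\[
c\sqrt m\le\theta_j\,h_j^\top v_\theta\le C\sqrt m
\qquad\text{and}\qquad\|v_\theta-v_{\theta'}\|_1\ge cm.
\]
\end{lemma}

\begin{IEEEproof}
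Put $\nu=\lfloor\log_2(d/m)\rfloor\ge1$, which is of order $\lambda$. Identify a word of length $m$
over the alphabet $\{\pm1\}^\nu$ with the binary vector that has a one for each of its $m$
(position, letter) pairs. This uses $m2^\nu\le d$ coordinates. If $m$ is below a universal
constant, take $K=\nu$, let $v_\theta$ repeat the letter $\theta$, and let $h_j$ read the $j$th sign
of each letter. So assume that $m$ is large. Put $m'=\lfloor m/2\rfloor$ and
$s=\lfloor c_0m'\rfloor\ge1$, where $c_0\le1/6$ is a small universal constant.

We first find $H\in\{\pm1\}^{s\times m'}$ with $\|H^\top y\|_1\ge m'\|y\|_2/4$ for all $y$. This is a
standard estimate of Kashin type \cite{Kas77}. Choose the entries independently and uniformly.
For a unit vector $y$, $\|H^\top y\|_1$ is a sum of $m'$ independent, uniformly sub-Gaussian
variables whose means lie in $[1/\sqrt3,1]$, by Khintchine's inequality. It therefore lies in
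$[0.52m',1.05m']$ with probability at least $1-2e^{-cm'}$. For small $c_0$, some $H$ has this
property on a $1/5$-net of the unit sphere of size at most $11^s$. On the whole sphere,
$\|H^\top y\|_1$ is then at most $1.05m'/0.8$, and at least $0.52m'-1.05m'/4\ge m'/4$.

The convex set $H[-1,1]^{m'}$ has support function $\|H^\top y\|_1\ge m'\|y\|_1/(4\sqrt s)$. For small
$c_0$ it therefore contains the cube $(C_0+1)\sqrt{m'}\,[-1,1]^s$. Round a preimage of each corner of
this cube by Spencer's theorem. For every $\omega\in\{\pm1\}^s$ we obtain $z(\omega)\in\{\pm1\}^{m'}$ with
\begin{equation}\label{eq:store}
\sqrt{m'}\le\omega_j\,(Hz(\omega))_j\le(2C_0+1)\sqrt{m'}\qquad(j=1,\dots,s).
\end{equation}

Let $K=\nu s$ and write $\theta=(\omega^1,\dots,\omega^\nu)$. For $i\le m'$, let the $i$th letter of
$v_\theta$ be $(z_i(\omega^1),\dots,z_i(\omega^\nu))$. For $l\le\nu$ and $j\le s$, let $h_{(l,j)}$
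equal $H_{ji}\zeta_l$ on the coordinate with position $i\le m'$ and letter $\zeta$, and zero
elsewhere. Then $h_{(l,j)}^\top v_\theta=(Hz(\omega^l))_j$, and \eqref{eq:store} gives the first claim.

Use the next $m'$ positions to encode $\theta$ by a code of minimum distance at least $m'/4$. A
Hamming ball of radius $m'/4$ contains at most $2^{0.82m'}(2^\nu-1)^{m'/4}$ words. Greedy selection
therefore gives such a code with at least $2^{\nu m'/6}\ge2^K$ words. Fill any remaining position
with a fixed letter. This gives the second claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:comblower}]
Let $\Sw=\{v_\theta\}$ be the set of Lemma~\ref{lem:set}. Use the loss vectors $\bm1/2$ and
$(\bm1\pm h_j)/2$, which lie in $[0,1]^d$. Up to the additive constant $m/2$, they induce on $\Sw$ the
symmetric class consisting of $0$ and the functions $v\mapsto\pm h_j^\top v/2$. These functions are
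bounded by $C\sqrt m$, and distinct actions are at $\ell_q$ distance at least $cm^{1/q}$. The class
is thus $\Lambda$-Lipschitz with $\Lambda=Cm^{1/2-1/q}$.

For $k\ge K$, use each $h_j$ in $\lfloor k/K\rfloor$ rounds and $0$ in the others. Let $S_j$ be the sum
of the random signs attached to $h_j$. Choosing $\theta_j$ to be the sign of $S_j$ shows that
\[
r_k\ge c\sqrt m\sum_{j=1}^K\E|S_j|\ge c\sqrt{mKk}\ge cm\sqrt{k\lambda}.
\]
Put $B=1+\lfloor\kappa/\Lambda\rfloor$. Then $(B-1)\Lambda\le\kappa$, and $B$ is of order $1+\kappa_q$.
The assumption on $n$ ensures that $\lfloor n/B\rfloor\ge K$. By Lemma~\ref{lem:block},
\[
\sup\bigl(\E R_n+\kappa\,\E M_n^{(q)}\bigr)\ge B\,r_{\lfloor n/B\rfloor}
\ge cm\sqrt{Bn\lambda}\ge cm\sqrt{(1+\kappa_q)n\lambda}.
\]
\end{IEEEproof}

\end{document}
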